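# Perturb Once: Logarithmic Regret for Greedy Linear Contextual Bandits without Fresh Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for the exploration-free greedy algorithm in linear contextual bandits have relied on new random contexts arriving in every round. We show that a single random draw is enough. The features of $N$ arms are drawn once, with arbitrary dependence, from a joint density satisfying the local anti-concentration (LAC) condition of Kim and Oh. If arms can be pulled repeatedly, greedy least squares has regret $\mathrm{poly}(d,\log NT)$ provided that no arm is offered in more than a small fraction of the rounds. If each arm can be pulled only once, as when screening a fixed library, the same bound holds against the best selection in hindsight, even when every arm is offered in every round. For Gaussian libraries the regret is $\tilde O(d)$, which is optimal up to logarithms. The main tool is an encoding argument that proves growth of the Gram matrix although individual rounds need not be diverse.

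## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses among arms described by feature vectors and receives a reward whose mean is linear in the chosen vector. The standard algorithms explore deliberately, through optimism [1] or posterior sampling [2]. Exploration can be expensive or unacceptable, so practitioners often fit a regression and take the arm with the highest prediction.

A line of work explains when this greedy policy succeeds [3, 8, 12, 15]. Kim and Oh [9] identified a broad sufficient condition on the context density, local anti-concentration, and proved poly-logarithmic regret under it. All these analyses assume that, whatever has happened so far, the next round brings new randomness that makes the chosen feature vector diverse.

Many applications supply no such randomness. A product or an article keeps its features from one day to the next. In virtual screening, a fixed library of molecules is ranked, the top candidates are tested, and the model is refitted. Greedy acquisition works well there [7], although no new context ever arrives. On the other hand, greedy can fail when a fixed set of arms may be pulled indefinitely [14, 16]. This leaves a basic question.

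> *Does the greedy algorithm need fresh randomness, or is it enough that the features were random once?*

We show that once is enough, as long as the algorithm cannot keep returning to the same few arms. This yields a smoothed analysis in the original sense of Spielman and Teng [17]: an adversary chooses the instance, the instance is perturbed one time, and the algorithm then runs on it.

**Table 1.** Guarantees for greedy linear contextual bandits, showing dependence on $T$.

| Paper | Feature distribution | Features drawn | Regret |
|---|---|---|---|
| Kannan et al. [8], Sivakumar et al. [15] | Gaussian perturbations | every round | $\tilde O(\sqrt T)$ |
| Bastani et al. [3] | covariate diversity and margin, two arms | every round | $O(\log T)$ |
| Kim and Oh [9] | LAC, independent rounds | every round | $\mathrm{poly}\log T$ |
| **Theorem 1** (reusable arms) | joint LAC | **once** | $\mathrm{poly}\log (NT)$ |
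| **Theorem 2** (consumable arms) | joint LAC | **once** | $\mathrm{poly}\log (NT)$ |

### 1.1 Contributions

- **Fixed catalogs.** Greedy has poly-logarithmic regret when arms are reused, provided that no arm is offered too often (Theorem 1). The menus can be deterministic and adversarial, and the catalog size need only be poly-logarithmic in $T$.
- **Screening.** When each arm can be pulled once, greedy has poly-logarithmic regret against the hindsight optimum in fixed and growing pools (Theorem 2). This contains the $\tilde O(d^{2.5})$ bound of [9] for unbounded contexts. For Gaussian pools, greedy is optimal up to logarithms (Theorem 3).
- **Diversity without independence.** For any algorithm that maximizes a quasi-convex score, the smallest eigenvalue of the Gram matrix grows linearly in the number of distinct arms pulled (Theorem 4).
- **Finitely supported contexts.** Kim and Oh leave discrete contexts open. We give a smoothed answer: a finitely supported distribution becomes diverse after one perturbation of its support points, if each point appears with probability at most $1/\tilde O(d)$ (Theorem 5). This threshold is sharp up to logarithms.

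### 1.2 Related Work

The closest work is [9]. We take from it the LAC condition and the division of the analysis into diversity and suboptimality gaps. The passage from these two properties to logarithmic regret goes back to [6]. The smoothed analyses [8, 12, 15] add an independent perturbation in each round.

Slivkins, Xu and Zuo [16] characterize the success of greedy for finite reward classes and i.i.d. contexts from a finite set, with bounds polynomial in the number of contexts. Singhvi, Zou and Bhattacharjee [14] study fresh Gaussian candidates and observe that greedy fails if the same candidates are offered forever.

For arms that can be pulled once, Vanchinathan et al. [18] prove square-root regret bounds for an optimistic algorithm. Gaucher [5] obtains faster rates in a nonparametric model, also with exploration, by using the fact that errors near the selection threshold cost little. We know of no earlier poly-logarithmic guarantee for greedy in this setting.

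Our encoding argument is in the spirit of Razborov's proof of the switching lemma [13] and of the reconstruction arguments of Moitra and O'Donnell [11]. Our gap lemma is a version of the winner-gap bound of Beier and Vöcking [4]. We pass from slab counts to eigenvalues as in the small-ball method [10].

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. For a random variable, $\|Z\|_{\psi_1}=\sup_{p\ge1}p^{-1}(\mathbb E|Z|^p)^{1/p}$. For a random vector we take the supremum over its projections on unit vectors. The letters $c,C$ denote positive absolute constants.

The notation $\tilde O$ hides factors polynomial in $x_{\max}$ and $\log(2dNT\Lambda)$, where $x_{\max}$ and $\Lambda$ are defined in Section 3. When quoting a rate in $d$ alone, we also treat $\mathcal L$, $\sigma$ and $\|\theta^\star\|$ as constants.

### 2.2 Linear Contextual Bandits with Persistent Arms

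A *catalog* $\mathbf X=(X_1,\dots,X_N)$ of vectors in $\mathbb R^d$ is drawn once. Arm $i$ has mean reward $\rho_i=X_i^\top\theta^\star$, where $\theta^\star\neq0$ is unknown. We put $\bar\theta=\theta^\star/\|\theta^\star\|$.

In round $t\in[T]$, with $T\ge2$, a nonempty *menu* $A_t\subseteq[N]$ is offered. Menus are deterministic, or random and independent of everything else. The agent sees the features of the available arms, pulls one arm $a(t)$, and observes $Y(t)=\rho_{a(t)}+\eta(t)$.

The noise $\eta(t)$ is generated from an independent random seed. Its law may depend on earlier rewards and on the indices and features of $a(1),\dots,a(t)$. This law is always centered and $\sigma$-sub-Gaussian.

We consider two regimes.

- **Reusable arms.** Every arm of $A_t$ is available.
- **Consumable arms.** An arm of $A_t$ is available if it has not been pulled before.

In both regimes the regret is

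$$\mathrm{Reg}(T)=\mathbb E\Big[\max_{(i_1,\dots,i_T)\text{ feasible}}\sum_{t=1}^T\rho_{i_t}-\sum_{t=1}^T\rho_{a(t)}\Big].$$

For reusable arms this is the usual contextual bandit regret.

For consumable arms we consider *nested* menus. This means that for $s<t$, either $A_s\subseteq A_t$ or $A_s\cap A_t=\emptyset$, and that $|A_t|\ge|\{s\le t:A_s\subseteq A_t\}|$. The last condition ensures that some arm is always available. Examples are a fixed pool ($A_t=[N]$), a pool that receives arrivals, several separate pools served in any order, and pairwise disjoint menus. In a fixed pool, the benchmark is the sum of the $T$ largest mean rewards.

### 2.3 LinGreedy

We analyze the algorithm of [9]. Let $\Sigma(t)=\sum_{s\le t}X_{a(s)}X_{a(s)}^\top$. When $\Sigma(t)$ is invertible, let $\hat\theta_t=\Sigma(t)^{-1}\sum_{s\le t}X_{a(s)}Y(s)$.

**Algorithm 1 (LinGreedy).** Fix $\theta_0\ne0$. In round $t$:

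1. Set $\vartheta_t=\hat\theta_{t-1}$ if this is defined and nonzero. Otherwise set $\vartheta_t=\theta_0$.
2. Pull the available arm that maximizes $X_i^\top\vartheta_t$, breaking ties by smallest index.

We write $n(t)$ for the number of distinct arms pulled in the first $t$ rounds.

## 3 Local Anti-Concentration of a Catalog

**Definition 1 (LAC [9]).** A positive, locally Lipschitz density $f$ on a Euclidean space satisfies LAC with a non-decreasing polynomial $\mathcal L$ if $\|\nabla\log f(x)\|_\infty\le\mathcal L(\|x\|_\infty)$ almost everywhere.

The following assumption is in force throughout.

**Assumption 1.** The joint density $f$ of $\mathbf X$ on $\mathbb R^{dN}$ satisfies LAC, and $\|X_i\|_{\psi_1}\le x_{\max}$ for every $i$.

### 3.1 Intuition

We use LAC in one way only: moving some of the arms a short distance costs at most a constant factor of density per arm.

Put $b=c_0\max\{1,x_{\max}\}\log(2dNT)$ and $R=\sqrt d\,b$. The absolute constant $c_0\ge2$ is chosen so that

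$$\|Z\|_{\psi_1}\le x_{\max}\quad\Longrightarrow\quad \mathbb P(|Z|>b)\le \frac1{2dNT^3}.\tag{1}$$

**Definition 2 (Flatness constant).** A number $\Lambda\ge1$ is a flatness constant if there is a Borel set $G$ with $\mathbb P(\mathbf X\in G)\ge1-2T^{-2}$ such that every $\mathbf x\in G$ satisfies the following.

- **(G1)** $\|x_i\|\le R$ and $|x_i^\top\bar\theta|\le b$ for all $i$.
- **(G2)** For any unit vector $v$, any $J\subseteq[N]$ and any $|s_i|\le1/\Lambda$, replacing $x_i$ by $x_i+s_iv$ for all $i\in J$ multiplies $f$ by at least $e^{-\max\{|J|,d\}}$.
- **(G3)** Replacing one $x_i$ by $x_i+s\bar\theta$, where $0\le s\le1/\Lambda$, multiplies $f$ by at least $e^{-1}$.

**Proposition 1.** (a) The number $\Lambda=\sqrt d\max\{1,\mathcal L(b+1)\}$ is a flatness constant.

(b) Suppose $X_i=\mu_i+\tau g_i$, where $\|\mu_i\|\le1$, $0<\tau\le1$, and the $g_i$ are independent standard Gaussian vectors. Then $\Lambda=10\sqrt{\log(2NT)}/\tau$ is a flatness constant.

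### 3.2 Generality

Assumption 1 covers any bounded catalog after one Gaussian or Laplace perturbation. It also covers dependent catalogs, such as sub-exponential Markov random fields on bounded-degree graphs whose potentials have polynomially bounded derivatives.

The model of [9] with full-support contexts is the case of $T$ disjoint menus of size $K$. Indeed, a product of densities that satisfy LAC with $\mathcal L$ again satisfies LAC with $\mathcal L$.

## 4 Statistical Challenges of Persistent Arms

### 4.1 Diversity of the Adapted Gram Matrix

Earlier proofs bound the conditional second moment of $X_{a(t)}$ from below, given any history. With persistent arms, each comparison that an arm loses confines it to a half-space. The unpulled arms therefore lie in polytopes shaped by the algorithm itself.

For example, take a standard Gaussian pool in the plane. Suppose the first two directions are $(1,1)$ and $(1,-1)$, and both winners have score $1$. The remaining arms are then conditioned to lie in the wedge $\{z:z_1+|z_2|\le1\}$. The next winner in direction $(1,0)$ lies at distance of order $N^{-1/2}$ from the tip, so its second coordinate has second moment $O(1/N)$. A bound that holds for every history cannot be poly-logarithmic in $N$.

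### 4.2 Suboptimality Gap

In a Gaussian pool, the gap between the two best remaining arms shrinks roughly like $1/t$. This is far below the estimation error, so the usual margin argument fails. However, pulling the wrong arm is often free, because that arm would have been pulled later anyway.

To make this precise, let $B_t$ be the set of $T$ arms obtained by following the agent for $t$ rounds and then always pulling the available arm with the largest $\rho_i$, with ties broken by index. We call the pull in round $t$ a *mistake* if $a(t)\notin B_{t-1}$. Lemma 3 shows that only mistakes incur regret.

### 4.3 Formal Statements of the Two Challenges

**Challenge 1 (Amortized diversity).** Show that $\lambda_{\min}(\Sigma(t))\ge\lambda\,n(t)$ with high probability, where $1/\lambda$ is poly-logarithmic in $N$ and $T$.

**Challenge 2 (Few costly pulls).** Show that among $n$ pulls, each within $\delta$ of the best available arm, the expected number that incur regret is of order $n\delta$.

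## 5 Regret Analysis

Fix a flatness constant $\Lambda$ and its set $G$. The analysis uses the following quantities, none of which the algorithm needs to know:

$$h=\frac1{256\Lambda},\qquad \lambda=\frac{h^2}{1024},\qquad r=\Big\lceil 2d\log\Big(1+\frac{32R}h\Big)+3\log(2T)\Big\rceil,$$

$$\beta^2=2\sigma^2d\log\Big(1+\frac{TR^2}\lambda\Big)+8\sigma^2\log T,\qquad n_1=\max\Big\{8r,\ \frac{256R^2\beta^2}{\lambda h^2\|\theta^\star\|^2}\Big\}.$$

Thus $d\le r=\tilde O(d)$ and $n_1=\tilde O(d+\sigma^2d^2\Lambda^4/\|\theta^\star\|^2)$. Finally, let

$$\Gamma=d\|\theta^\star\|+\frac{\sigma^2d^2\Lambda^3}{\|\theta^\star\|}.$$

### 5.1 Regret Bounds of LinGreedy

**Theorem 1 (Reusable arms).** LinGreedy satisfies the following bounds.

(a) If the menus are i.i.d. and each arm is offered with probability at most $1/(4r)$, then $\mathrm{Reg}(T)=\tilde O(\Gamma)$.

(b) Suppose that for every $t\in[t_0,T]$, no arm appears in more than $t/n_1$ of the first $t$ menus. Then $\mathrm{Reg}(T)=\tilde O(\Gamma+t_0\|\theta^\star\|)$.

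(c) If each arm appears in at most $m$ menus, then $\mathrm{Reg}(T)=\tilde O(m\Gamma)$.

**Discussion of Theorem 1.** In parts (b) and (c), the menus may overlap and recur in any pattern that meets the stated limit. For instance, cycling through $2\lceil n_1\rceil$ disjoint menus of size $K$ satisfies (b) with $t_0=2\lceil n_1\rceil$. The features then consist of $K\cdot\mathrm{poly}(d,\log KT)$ random numbers in total, compared with $dKT$ in [9]. Under LAC we have $\Gamma=\tilde O(d^{3.5})$, and under Gaussian smoothing $\Gamma=\tilde O(d^2/\tau^3)$.

For consumable arms, the following optional assumption saves a factor of $d$.

**Assumption 2.** For all $t$ and $i\in A_t$, the bound $\|X_i\|_{\psi_1}\le x_{\max}$ also holds conditionally on the features of the arms in $(A_1\cup\dots\cup A_{t-1})\setminus\{i\}$.

**Discussion of Assumption 2.** This is automatic when the arms are independent. It is also automatic in the model of [9], where arms may be dependent within a round.

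**Theorem 2 (Consumable arms).** For nested menus, LinGreedy satisfies $\mathrm{Reg}(T)=\tilde O(\Gamma)$. Under Assumption 2,

$$\mathrm{Reg}(T)=\tilde O\Big(d\|\theta^\star\|+\frac{\sigma^2d\,\Lambda^3}{\|\theta^\star\|}\Big).$$

**Discussion of Theorem 2.** There is no limit on how often an arm is offered. For disjoint, independent menus the bound is the $\tilde O(d^{2.5})$ of [9]. For an arbitrary bounded library perturbed once by Gaussian noise, it is $\tilde O(d/\tau^3)$.

The perturbation is essential. A library with $T$ copies of each of two vectors can encode any two-armed bandit. There greedy has linear regret, and every algorithm has worst-case regret $\Omega(\sqrt T)$.

### 5.2 Lower Bounds

**Theorem 3.** Let the features be independent standard Gaussian vectors, and let the noise be standard Gaussian.

(a) Take a consumable pool with $N=2T$ and $T\ge d\ge2$, and draw $\theta^\star\sim\mathcal N(0,I_d/d)$. Averaged over $\theta^\star$, every algorithm has regret at least $cd$, while LinGreedy has regret $\tilde O(d)$.

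(b) For every $m\ge2$, there is a reusable instance with $d=2$ and $\|\theta^\star\|=1$ in which each arm appears in $m$ menus and LinGreedy has regret at least $cm$.

**Discussion of Theorem 3.** By (a), exploration can gain at most a poly-logarithmic factor in this pool. Part (b) is the classical two-armed failure of greedy. It shows that some limit on reuse is needed, and that the dependence on $m$ in Theorem 1(c) is correct.

### 5.3 Proof Sketch of Theorems 1 and 2

#### 5.3.1 Ensuring Diversity

The *transcript* is the list of indices and feature vectors pulled so far. A *score rule* is a deterministic procedure that runs for a bounded number of rounds. In each round, as a Borel function of the transcript, it either stops or specifies a nonempty set $D_t$ of available arms and a quasi-convex function $q_t:\mathbb R^d\to\mathbb R$. It pulls the maximizer of $q_t(x_i)$ over $D_t$, with ties broken by smallest index.

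Once the menus and all random seeds are fixed, LinGreedy is a score rule in either regime. So are LinUCB [1] and linear Thompson sampling [2].

**Theorem 4 (Amortized diversity).** Fix a score rule. Outside an event of probability at most $T^{-3}$, if $\mathbf X\in G$ then

$$\lambda_{\min}(\Sigma(t))\ge\lambda\,n(t)\qquad\text{for all }t\text{ with }n(t)\ge2r.$$

**Theorem 5 (Diversity of a menu distribution).** Let $\nu$ be a distribution on menus that includes each arm with probability at most $1/(4r)$. Outside an event of probability at most $T^{-3}$, if $\mathbf X\in G$ then the following holds for all unit vectors $\theta$ and $v$. With probability at least $1/2$ over $A\sim\nu$, every $i\in A$ with

$$\theta^\top X_i\ge\max_{j\in A}\theta^\top X_j-h/8$$

satisfies $|v^\top X_i|>h/8$.

**Discussion of Theorem 5.** Given $\mathbf X$, the contexts generated by $\nu$ have finite support. The theorem shows that their diversity constant, in the sense of [9], is at least $h^2/128$. Under Gaussian smoothing this is of order $\tau^2/\log(2NT)$.

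The inclusion probability cannot be raised to $1/(d-1)$. With $d-1$ equally likely disjoint menus, a fixed direction selects only $d-1$ vectors, and the diversity constant is zero.

#### 5.3.2 Bounding the Number of Costly Pulls

**Theorem 6.** Let $\delta\ge0$.

(a) For a fixed menu with at least two arms, let $\Delta$ be the difference between its two largest mean rewards. Then $\mathbb P(\mathbf X\in G,\ \Delta\le\delta)\le e\Lambda\delta/\|\theta^\star\|$.

(b) Run LinGreedy with consumable arms and nested menus. Let $Z$ count the rounds $t\le n$ in which the pull is a mistake, $\vartheta_t^\top\theta^\star>0$, and $\rho_{a(t)}$ is within $\delta$ of the best available mean reward. Then

$$\mathbb E[Z\mathbf 1\{\mathbf X\in G\}]\le e\Lambda n\delta/\|\theta^\star\|.$$

#### 5.3.3 Proof Intuitions

Suppose that many pulled arms lie in a thin slab. Push each of them out of the slab, in the direction that does not lower its score in the round when it was first pulled. There are many ways to do this, and by LAC each gives a catalog of comparable density. If different bad catalogs rarely produced the same result, bad catalogs would have to be unlikely.

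The difficulty is that pushing one arm changes all later estimates, so the algorithm behaves quite differently on the new catalog. Naming the pushed arms would cost $\log N$ bits each, which is too much.

Instead, we replay the *original* run from the new catalog. A pushed arm must surface as the apparent winner no later than the round in which it was really pulled. One bit tells us that it was pushed, and we restore it before it can affect any estimate. The cost is a constant number of bits per arm.

### 5.4 $\sqrt t$-Consistency of the Estimator

**Corollary 1.** For any algorithm that is a score rule given the menus and seeds, with probability at least $1-4T^{-2}$,

$$\|\hat\theta_t-\theta^\star\|\le\frac{\beta}{\sqrt{\lambda n(t)}}=\tilde O\Big(\sigma\Lambda\sqrt{d/n(t)}\Big)\qquad\text{for all }t\le T\text{ with }n(t)\ge2r.$$

For consumable arms $n(t)=t$. The rate $\tilde O(d/\sqrt t)$ of [9] therefore holds without independence or nested menus, and also under LinUCB and Thompson sampling.

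---

# Appendix

## A Proof of Proposition 1

**(a)** Let $G_0=\{\mathbf x:\|\mathbf x\|_\infty\le b,\ \max_i|x_i^\top\bar\theta|\le b\}$. By (1), $\mathbb P(\mathbf X\notin G_0)\le T^{-3}$. Property (G1) holds on $G_0$.

The moves in (G2) stay inside the cube $\|\mathbf x\|_\infty\le b+1$. On this cube, $\log f$ is $\mathcal L(b+1)$-Lipschitz for the $\ell_1$ norm. The total $\ell_1$ displacement is at most $|J|\sqrt d/\Lambda$, so $\log f$ drops by at most $|J|$. This proves (G2) and (G3) with $G=G_0$.

**(b)** Put $\ell=\log(2NT)$. For a set $J$ of size $k$ and fixed signs, the vector $k^{-1/2}\sum_{i\in J}\pm g_i$ is standard Gaussian. Its norm exceeds $\sqrt d+\sqrt{8k\ell}$ with probability at most $e^{-4k\ell}$. There are at most $(2N)^k$ choices of the set and the signs. Summing over $k\ge1$, with probability at least $1-T^{-2}/4$ we have

$$\sum_{i\in J}|v^\top g_i|\le\sqrt{|J|d}+|J|\sqrt{8\ell}\le5\sqrt\ell\max\{|J|,d\}$$

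for all $J$ and all unit $v$. Also $\max_i|\bar\theta^\top g_i|\le5\sqrt\ell$ with probability at least $1-T^{-2}/4$. Let $G$ be the intersection of these two events with $G_0$.

A move as in (G2) lowers $\log f$ by at most

$$\sum_{i\in J}\Big(\frac{|v^\top g_i|}{\tau\Lambda}+\frac1{2\tau^2\Lambda^2}\Big)\le\frac{\max\{|J|,d\}}2+\frac{|J|}{200\ell}\le\max\{|J|,d\}.$$

The same calculation for one arm and $v=\bar\theta$ gives (G3). ∎

## B The Encoding Lemma

Fix a score rule, a catalog $\mathbf x$ and a vector $u\ne0$. Call $i\in D_t$ a *contender in round $t$* if there is a sign $\kappa\in\{\pm1\}$ with the following property. For every integer $j\ge1$, arm $i$ placed at $x_i+\kappa ju$ would win round $t$, with $q_t$, $D_t$ and the other arms unchanged.

The pulled arm is always a contender. Otherwise $q_t$ would be strictly below $q_t(x_{a(t)})$ at points on both sides of $x_{a(t)}$ along a line, contradicting quasi-convexity.

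**Lemma 1.** Let $k\ge d$ and $0<\|u\|\le h$. Let $S\subseteq\mathbb R^d$ be a Borel set whose translates $S+ju$, $j\in\mathbb Z$, are pairwise disjoint. Suppose the score rule pulls at most $4k$ distinct arms on every catalog. Let $E$ be the set of $\mathbf x\in G$ for which at least $k$ distinct arms lie in $S$ and are contenders in some round. Then $\mathbb P(\mathbf X\in E)\le e^{-k}$.

*Proof.* **[1] Pushing.** For $\mathbf x\in E$, let $J$ consist of the $k$ smallest indices of contenders that lie in $S$. For $i\in J$, let $t_i$ be the *first* round in which $i$ is a contender. Let $\kappa_i$ be a sign that works in that round, taking $+1$ if both do.

Index the entries of $\mathbf j\in[256]^k$ by the elements of $J$ in increasing order. Let $\Phi(\mathbf x,\mathbf j)$ be the catalog obtained by replacing $x_i$ with $x_i+\kappa_ij_iu$ for each $i\in J$. Since $256\|u\|\le1/\Lambda$ and $k\ge d$, (G2) gives

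$$f(\Phi(\mathbf x,\mathbf j))\ge e^{-k}f(\mathbf x).\tag2$$

**[2] Decoding.** We show that $(\mathbf x,\mathbf j)$ is determined by $\mathbf y=\Phi(\mathbf x,\mathbf j)$ and $5k$ advice bits.

The decoder starts with a working copy $\mathbf z=\mathbf y$, an empty transcript, and all arms unmarked. In each round it computes $D_t$ and $q_t$ from its transcript, or stops if the rule stops. It then runs this loop.

1. Find the winner $w$ under $q_t$ among $D_t$, using the positions in $\mathbf z$.
2. If $w$ is marked, append $(w,z_w)$ to the transcript and end the round.
3. Otherwise mark $w$ and read one bit, which says whether $w\in J$. If it is, replace $z_w$ by the unique point of $S\cap(z_w+\mathbb Zu)$. Return to step 1.

Marked arms and arms outside $J$ are always at their true positions, meaning that $z_i=x_i$. We prove by induction that after round $t$:

- the decoder's transcript is that of the run on $\mathbf x$;
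- every $i\in J$ with $t_i\le t$ is marked.

Assume this holds after round $t-1$. The decoder then has the correct $D_t$ and $q_t$. Let $w$ be the marked winner that ends round $t$, so $z_w=x_w$. An unmarked $i\in J$ with $t_i=t$ would beat $w$, by the choice of $\kappa_i$. Hence no such $i$ remains, which proves the second claim.

Now consider the true winner $a(t)$. It is a contender in round $t$, so if it belongs to $J$ then $t_{a(t)}\le t$. If $t_{a(t)}<t$, it has already been marked. Thus at every moment of round $t$, the arm $a(t)$ is either at its true position or pushed with a sign that works in round $t$. In both cases it beats every other arm that is at its true position.

Consequently, whenever the winner in step 1 is at its true position, that winner is $a(t)$. In particular $w=a(t)$, which proves the first claim.

The same observation shows that an arm outside $J$ is marked only if it is pulled in the run on $\mathbf x$. So at most $k+4k$ bits are read, and we pad the advice to length $5k$. At the end, all of $J$ is marked and $\mathbf z=\mathbf x$. The difference $\mathbf y-\mathbf x$ then determines $\mathbf j$. Hence every $\mathbf y$ has at most $2^{5k}$ preimages under $\Phi$.

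**[3] Counting.** Partition $E$ into finitely many Borel pieces according to $J$ and the signs. On each piece, $\Phi(\cdot,\mathbf j)$ is a translation. By (2) and a change of variables,

$$256^ke^{-k}\,\mathbb P(\mathbf X\in E)\le\sum_{\mathbf j}\int_Ef(\Phi(\mathbf x,\mathbf j))\,d\mathbf x=\int f(\mathbf y)\,|\Phi^{-1}(\mathbf y)|\,d\mathbf y\le32^k.$$

Therefore $\mathbb P(\mathbf X\in E)\le(e/8)^k\le e^{-k}$. ∎

## C Proofs of the Diversity Results

Let $\mathcal V$ be an $h/(16R)$-net of the unit sphere with $|\mathcal V|\le(1+32R/h)^d$ [19]. By the definition of $r$,

$$|\mathcal V|^2e^{-r}\le\frac1{8T^3}.\tag3$$

On $G$, replacing a unit vector by its nearest net point changes its inner product with any $X_i$ by at most $h/16$.

### C.1 Proof of Theorem 4

Fix $v\in\mathcal V$ and $k\ge r$. Stop the rule as soon as it has pulled $2k$ distinct arms. Apply Lemma 1 with $u=hv$ and $S=\{x:-h/2\le v^\top x<h/2\}$. Since pulled arms are contenders, the probability that $\mathbf X\in G$ and at least $k$ of these arms lie in $S$ is at most $e^{-k}$. By (3), the union of these events over $v$ and $k\ge r$ has probability at most $T^{-3}$.

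Suppose that $\mathbf X\in G$ and none of these events occurs. If $n(t)\ge2r$, take $k=\lfloor n(t)/2\rfloor$. For each $v\in\mathcal V$, at least $k+1\ge n(t)/2$ distinct arms pulled by round $t$ satisfy $|v^\top X_i|\ge h/2$. Hence for every unit $v$, at least $n(t)/2$ of them satisfy $|v^\top X_i|\ge h/4$. This gives $v^\top\Sigma(t)v\ge n(t)h^2/32\ge\lambda n(t)$. ∎

### C.2 Proof of Theorem 5

Fix $\theta,v\in\mathcal V$. Call a menu $A$ *bad* if it contains an arm $i$ with

$$|v^\top X_i|<h/4\qquad\text{and}\qquad\theta^\top X_i\ge\max_{j\in A}\theta^\top X_j-h/4.\tag4$$

This definition is unchanged when $v$ is negated, so we may assume $\theta^\top v\ge0$. Put $u=h(\theta+v)/2$. Then $\|u\|\le h$ and $\theta^\top u=v^\top u\ge h/2$. The translates of $S=\{x:|v^\top x|<h/4\}$ by integer multiples of $u$ are therefore disjoint. Moreover, an arm satisfying (4) is a contender in a round with available set $A$ and score $x\mapsto\theta^\top x$.

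Draw $4r$ menus independently from $\nu$, independently of $\mathbf X$. Consider the score rule that uses these menus and the fixed score $\theta^\top x$. It pulls at most $4r$ arms. By Lemma 1, applied conditionally on the menus, the probability that $\mathbf X\in G$ and at least $r$ distinct contenders lie in $S$ is at most $e^{-r}$.

Now fix a catalog for which $\nu(\text{bad})>1/2$, and reveal the menus one at a time. Whenever a menu is bad and contains no arm collected so far, collect one of its arms satisfying (4). While fewer than $r$ arms have been collected, each menu yields a new one with conditional probability at least $1/2-r/(4r)=1/4$.

A $\mathrm{Bin}(4r,1/4)$ variable has median $r$, so we collect $r$ arms with probability at least $1/2$. It follows that

$$\mathbb P\big(\mathbf X\in G,\ \nu(\text{bad})>1/2\big)\le2e^{-r}.$$

By (3), the union over pairs in $\mathcal V$ has probability at most $T^{-3}$.

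Finally, take arbitrary unit vectors $\theta$ and $v$. Suppose an arm is within $h/8$ of the maximum for $\theta$ and has $|v^\top X_i|\le h/8$. On $G$, it satisfies (4) for the nearest net points. Menus containing such an arm therefore have $\nu$-probability at most $1/2$. ∎

## D Proofs of the Gap Results

Let $\mathbf e_i\in\mathbb R^{dN}$ have $\bar\theta$ in block $i$ and zeros elsewhere. Adding $s\mathbf e_i$ to the catalog raises $\rho_i$ by $s\|\theta^\star\|$.

**Lemma 2.** Let $E\subseteq G$ and $U$ be Borel sets. Suppose that $E+s\mathbf e_i\subseteq U$ for all $s\ge0$, and that each line parallel to $\mathbf e_i$ meets $E$ in a set of diameter at most $\ell$. Then $\mathbb P(\mathbf X\in E)\le e\Lambda\ell\,\mathbb P(\mathbf X\in U)$.

*Proof.* By (G3) and Fubini's theorem,

$$\frac{\mathbb P(\mathbf X\in E)}{e\Lambda}\le\int_0^{1/\Lambda}\!\!\int_Ef(\mathbf x+s\mathbf e_i)\,d\mathbf x\,ds=\int_Uf(\mathbf y)\int_0^{1/\Lambda}\mathbf 1\{\mathbf y-s\mathbf e_i\in E\}\,ds\,d\mathbf y\le\ell\,\mathbb P(\mathbf X\in U).\qquad∎$$

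The next lemma is a matroid exchange property, which we prove directly.

**Lemma 3.** Fix nested menus, any mean rewards, and any feasible sequence of consumable pulls. Let $j$ be the best available arm in round $t$. Then either $B_t=B_{t-1}$, or the pull is a mistake and

$$B_t=(B_{t-1}\setminus\{k\})\cup\{a(t)\}\qquad\text{for some }k\in B_{t-1}\text{ with }\rho_{a(t)}\le\rho_k\le\rho_j.$$

*Proof.* Rank the arms by mean reward, with ties broken by index. Put $i=a(t)$. If $i=j$ there is nothing to prove. Otherwise, compare the two runs that define $B_t$ and $B_{t-1}$.

We claim that after each round from $t$ onward, one of two things holds. Either the two runs have pulled the same set of arms, in which case they agree forever. Or they have pulled $P\cup\{i\}$ and $P\cup\{k\}$ respectively, where $i,k\notin P$, the arm $k$ ranks above $i$ and no higher than $j$, and some menu offered so far contains both $i$ and $k$.

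After round $t$, the second alternative holds with $k=j$. Suppose it holds before a later round. By nestedness, the new menu contains both $i$ and $k$, or neither.

If it contains neither, both runs pull the same arm. They also pull the same arm if the menu contains an arm outside $P$ that ranks above $k$.

In the remaining case, the first run pulls $k$. The second run either pulls $i$, so that the sets coincide, or pulls an arm $k'$ ranked between $i$ and $k$. In the latter case the claim holds with $P\cup\{k\}$ and $k'$ in place of $P$ and $k$, since the current menu contains $i$ and $k'$.

The claim after round $T$ is the lemma. ∎

By Lemma 3, the total mean reward of $B_t$ is non-increasing in $t$. Since $B_T$ is the set actually pulled and the pulls were arbitrary, $B_0$ is optimal. Let $\gamma_t$ be the best available mean reward in round $t$ minus $\rho_{a(t)}$. Telescoping gives

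$$\sum_{i\in B_0}\rho_i-\sum_{t=1}^T\rho_{a(t)}\le\sum_{t=1}^T\gamma_t\,\mathbf 1\{\text{the pull in round }t\text{ is a mistake}\}.\tag5$$

The lemma also gives

$$B_t\subseteq B_s\cup\{a(s+1),\dots,a(t)\}\qquad(s\le t).\tag6$$

### Proof of Theorem 6

**(a)** Let $U_i$ be the set of catalogs in which $i$ is the unique best arm of the menu. Put $E_i=G\cap U_i\cap\{\Delta\le\delta\}$. Lemma 2 applies with $\ell=\delta/\|\theta^\star\|$. The sets $U_i$ are disjoint and ties have probability zero, so summing over $i$ proves the bound.

**(b)** Fix the menus and seeds. Let $U_i$ be the set of catalogs on which $i$ is pulled by round $n$. Let $E_i\subseteq G$ be the set on which $i$ is pulled in a round counted by $Z$. We check the two hypotheses of Lemma 2.

Take $\mathbf x\in E_i$, with $i$ pulled in round $t$, and put $\mathbf x'=\mathbf x+s\mathbf e_i$ with $s\ge0$. The runs on $\mathbf x$ and $\mathbf x'$ have the same transcript until one of them pulls $i$. If the run on $\mathbf x'$ has not pulled $i$ before round $t$, it does so in round $t$, because $\vartheta_t^\top\bar\theta>0$. It therefore pulls $i$ in some round $t'\le t$. This shows that $\mathbf x'\in U_i$.

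Now suppose that $s\|\theta^\star\|>\delta$. Define sets $B'_p$, for $p<t$, using the *mean rewards of $\mathbf x'$* and the *pulls of the run on $\mathbf x$*. Under these mean rewards, $i$ is strictly better than every other arm available in round $t$. Hence $i\in B'_{t-1}$.

The run on $\mathbf x$ does not pull $i$ before round $t$, so (6) gives $i\in B'_{t'-1}$. The two runs agree through round $t'-1$, so $B'_{t'-1}$ is exactly the set $B_{t'-1}$ of the run on $\mathbf x'$. Its pull of $i$ is therefore not a mistake, and $\mathbf x'\notin E_i$.

Thus Lemma 2 applies with $\ell=\delta/\|\theta^\star\|$. Sum over $i$ and use $\sum_i\mathbb P(\mathbf X\in U_i)\le n$. ∎

## E Analysis After Challenges 1 and 2 Are Satisfied

### E.1 Estimation Error and Failure Events

Let $W_t=\sum_{s\le t}\eta(s)X_{a(s)}$. We use the self-normalized inequality [1, Theorem 1]. For predictable regressors and conditionally $\sigma$-sub-Gaussian noise, it states that with probability at least $1-T^{-2}$, for all $t$,

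$$W_t^\top(\Sigma(t)+\lambda I)^{-1}W_t\le2\sigma^2\log\Big(T^2\det(I+\Sigma(t)/\lambda)^{1/2}\Big).$$

We apply it with the catalog and menus included in the initial $\sigma$-field.

If $\Sigma(t)\succeq\lambda I$, then $\Sigma(t)^{-1}\preceq2(\Sigma(t)+\lambda I)^{-1}$. On $G$ the determinant is at most $(1+TR^2/\lambda)^d$. Since $\hat\theta_t-\theta^\star=\Sigma(t)^{-1}W_t$, we obtain

$$\|\hat\theta_t-\theta^\star\|\le\frac\beta{\sqrt{\lambda_{\min}(\Sigma(t))}}\qquad\text{whenever }t\le T\text{ and }\Sigma(t)\succeq\lambda I.\tag7$$

Together with Theorem 4, applied conditionally on the menus and seeds, this proves Corollary 1.

When $\Sigma(t-1)$ is invertible, LinGreedy maximizes $X_i^\top\hat\theta_{t-1}$ over the available arms. In either regime, its gap $\gamma_t$ therefore satisfies, on $G$,

$$\gamma_t\le2\max_{i\text{ available}}|X_i^\top(\hat\theta_{t-1}-\theta^\star)|\le2R\|\hat\theta_{t-1}-\theta^\star\|.\tag8$$

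In each proof below, $\mathcal E$ is the intersection of $\{\mathbf X\in G\}$, the event (7), and the other high-probability events invoked. In every case $\mathbb P(\mathcal E^c)\le CT^{-2}$.

The total regret is at most $2T\max_i|\rho_i|$. By the $\psi_1$ bound, $\max_i|\rho_i|$ has $L^2$ norm at most $Cb\|\theta^\star\|$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $Cb\|\theta^\star\|$ to the expected regret. On $\mathcal E$, every round has $\gamma_t\le2b\|\theta^\star\|$.

### E.2 Proof of Theorem 1

We first show that on $\mathcal E$,

$$\lambda_{\min}(\Sigma(t))\ge\lambda t/m\qquad\text{for }t_1\le t\le T.\tag9$$

Here $(m,t_1)=(1,8r)$ in case (a), $(m,t_1)=(1,2t_0)$ in case (b), and $t_1=2rm$ in case (c).

**Case (a).** Condition on a catalog in $G$ that satisfies Theorem 5 for the menu distribution. Fix $v\in\mathcal V$. In each round, given the past, $|v^\top X_{a(t)}|>h/8$ with probability at least $1/2$.

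By the Azuma–Hoeffding inequality, this happens in at least $t/4$ of the first $t$ rounds, except with probability $e^{-t/8}$. By (3), the union over $v\in\mathcal V$ and $8r\le t\le T$ has probability at most $T^{-2}$. Passing from the net to the sphere gives $\lambda_{\min}(\Sigma(t))\ge(t/4)(h/16)^2=\lambda t$.

**Case (b).** For $t\ge t_0$, each arm has been pulled at most $t/n_1$ times, so $n(t)\ge n_1$. Corollary 1, (8) and the definition of $n_1$ give $\gamma_t\le h\|\theta^\star\|/8$ for all $t>t_0$. In other words, every pull after round $t_0$ is within $h/8$ of the maximum for the direction $\bar\theta$.

For $t\ge2t_0$, let $\nu_t$ be the empirical distribution of $A_{t_0+1},\dots,A_t$. It includes each arm with probability at most $2/n_1\le1/(4r)$. Apply Theorem 5 to each $\nu_t$, with total failure probability at most $T^{-2}$.

For every unit $v$, at least $(t-t_0)/2\ge t/4$ of the pulls then satisfy $|v^\top X_{a(s)}|>h/8$. This proves (9).

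**Case (c).** Here $n(t)\ge t/m$, so (9) follows from Theorem 4.

**Conclusion.** For $t>t_1$, put $\delta_t=2R\beta\sqrt{m/(\lambda(t-1))}$. On $\mathcal E$, (7)–(9) give $\gamma_t\le\delta_t$. If also $\gamma_t>0$, then the two best arms of $A_t$ differ by at most $\delta_t$. Theorem 6(a) therefore gives $\mathbb E[\gamma_t\mathbf 1_{\mathcal E}]\le e\Lambda\delta_t^2/\|\theta^\star\|$. Summing over $t$,

$$\mathrm{Reg}(T)\le Cb\|\theta^\star\|t_1+\frac{Cm\Lambda R^2\beta^2\log(2T)}{\lambda\|\theta^\star\|}.$$

All three bounds follow, since $R^2=\tilde O(d)$, $\beta^2=\tilde O(\sigma^2d)$ and $1/\lambda=O(\Lambda^2)$. ∎

### E.3 Proof of Theorem 2

**[1] Prediction error.** Put $w=R$ in general, and $w=b$ under Assumption 2. We claim that on an event of high probability,

$$\gamma_t\le2w\|\hat\theta_{t-1}-\theta^\star\|\tag{10}$$

whenever the estimate is defined. For $w=R$ this is (8).

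Under Assumption 2, fix $t$ and $i\in A_t$. Run the algorithm for $t-1$ rounds with the same seeds and with $i$ deleted from all menus. Let $\theta^{(i,t)}$ be the resulting estimate. Set it to $\theta^\star$ if that run finds no available arm in some round or its Gram matrix is singular.

This vector depends only on the seeds and on the features conditioned upon in Assumption 2. By (1) and a union bound, with probability at least $1-T^{-2}$,

$$|X_i^\top(\theta^{(i,t)}-\theta^\star)|\le b\|\theta^{(i,t)}-\theta^\star\|\qquad\text{for all }t\text{ and }i\in A_t.$$

If $i$ is available in round $t$, it has never been pulled, so deleting it changes nothing in the first $t-1$ rounds. Then $\theta^{(i,t)}=\hat\theta_{t-1}$, and (10) follows from the first inequality in (8).

**[2] Summing over blocks.** We bound the right side of (5) on $\mathcal E$. The first $2r$ rounds contribute at most $4rb\|\theta^\star\|$.

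Divide the remaining rounds into blocks $(n,2n]\cap[T]$ with $n=2r,4r,\dots$. For one block, put $\varepsilon=\beta/\sqrt{\lambda n}$ and $\delta=2w\varepsilon$. Since $n(t)=t$, Corollary 1 and (10) give $\|\hat\theta_{t-1}-\theta^\star\|\le\varepsilon$ and $\gamma_t\le\delta$ throughout the block.

If $\varepsilon\ge\|\theta^\star\|$, the block contributes at most $n\delta\le n\Lambda\delta^2/\|\theta^\star\|$, because $w,\Lambda\ge1$.

If $\varepsilon<\|\theta^\star\|$, then $\vartheta_t=\hat\theta_{t-1}$ and $\vartheta_t^\top\theta^\star>0$ throughout the block. Every mistake in the block is then counted in Theorem 6(b), applied to the first $\min\{2n,T\}$ rounds. The expected contribution is at most $2en\Lambda\delta^2/\|\theta^\star\|$.

Since $n\delta^2=4w^2\beta^2/\lambda$ and there are at most $\log_2T$ blocks,

$$\mathrm{Reg}(T)\le Crb\|\theta^\star\|+\frac{C\Lambda w^2\beta^2\log(2T)}{\lambda\|\theta^\star\|}.$$

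Substituting $w=R$ or $w=b$ proves the theorem. ∎

## F Proof of Theorem 3

**(a)** The upper bound follows from Theorem 2 and Proposition 1(b), because $\mathbb E\|\theta^\star\|$ and $\mathbb E\|\theta^\star\|^{-1}$ are bounded by an absolute constant for $d\ge2$.

For the lower bound, reveal one noisy reward for every arm in advance. This can only help the algorithm, since each arm is pulled at most once. Define

$$F(\theta)=\max_{|P|=T}\sum_{i\in P}X_i^\top\theta,$$

which is convex and positively homogeneous. If $\tilde\theta$ is the posterior mean, any selected set has posterior expected value at most $F(\tilde\theta)$. The regret is therefore at least $\mathbb E[F(\theta^\star)-F(\tilde\theta)]$.

View $\mathbf X$ as an $N\times d$ matrix and put $\alpha=d/(d+\|\mathbf X\|_{\mathrm{op}}^2)$. Given $\mathbf X$, the vector $\tilde\theta$ is centered Gaussian with covariance

$$I/d-(dI+\mathbf X^\top\mathbf X)^{-1}\preceq(1-\alpha)I/d.$$

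Adding an independent centered Gaussian vector turns it into a copy of $\sqrt{1-\alpha}\,\theta^\star$. By Jensen's inequality,

$$\mathbb E[F(\tilde\theta)\mid\mathbf X]\le\sqrt{1-\alpha}\,\mathbb E[F(\theta^\star)\mid\mathbf X].$$

Taking the better arm from each of $T$ fixed pairs gives

$$\mathbb E[F(\theta^\star)\mid\mathbf X]\ge\sum_{j=1}^T\frac{\|X_{2j-1}-X_{2j}\|}{\sqrt{2\pi d}}.$$

Since $1-\sqrt{1-\alpha}\ge\alpha/2$, the regret is at least

$$\sum_{j=1}^T\frac{\mathbb E\big[\alpha\|X_{2j-1}-X_{2j}\|\big]}{2\sqrt{2\pi d}}.$$

The standard bound $\mathbb P(\|\mathbf X\|_{\mathrm{op}}>\sqrt N+\sqrt d+z)\le e^{-z^2/2}$ [19], with $z=3\sqrt T$, gives $\alpha\ge d/(37T)$ with probability at least $0.98$. For each $j$, we have $\|X_{2j-1}-X_{2j}\|\ge\sqrt d/2$ with probability at least $1/2$. Each of the $T$ terms is therefore at least $cd/T$.

**(b)** Take $N=2$ and $T=m+1$, with $A_1=\{1\}$, $A_2=\{2\}$, and $A_t=\{1,2\}$ afterward. The two features are almost surely linearly independent, so the least-squares predictions are the two sample means.

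With constant probability, $|\rho_1-\rho_2|\in[1,2]$. Given the features, consider two independent events:

- The noise in the forced pull of the better arm is below $-5$. This has constant probability.
- All running averages of the other noise variables exceed $-3$. This has probability at least $1-\sum_{k\ge1}e^{-9k/2}>1/2$.

When all of these occur, LinGreedy pulls the worse arm in $m$ rounds and loses at least $1$ each time. ∎

## G Discussion and Limitations

- The density must have full support, so the truncated distributions treated in [9] are not covered. An arm on the boundary of the support cannot always be pushed outward.
- The regret theorems take the menus to be independent of the features. Theorem 4 allows them to depend on the transcript. An adversary who sees all features could offer only arms from a thin slab.
- Theorem 1 has one more factor of $d$ than the second bound of Theorem 2. Its frequency threshold for adversarial menus also depends on the noise level. We do not know whether either feature is necessary.
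- For consumable arms with general menus, pulling the best available arm can be linearly suboptimal even when $\theta^\star$ is known. Some condition such as nestedness is needed before greedy can compete with the hindsight optimum.
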